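# The number of neurons needed for near best interpolation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single hidden layer feed-forward neural network (SLFN) can interpolate $n$ generic samples in $\mathbb R^d$ with about $n/d$ neurons, but it may approximate the target function badly away from the nodes. We ask how many neurons must be added to a good approximant so that it interpolates and remains near best. For $n$ random nodes in a ball we show that, up to a logarithmic factor, $\min\{(n/d)^2,\ n/d^{2/3}\}$ neurons suffice, for every continuous sigmoidal activation and for the ReLU. The problem amounts to interpolating bounded data by a uniformly bounded network. For threshold networks with unrestricted weights and $n\le d^{5/3}$, we prove that the same number is both sufficient and necessary for data $\pm1$, up to logarithmic factors.

*Keywords:* Neural networks; Interpolation; Best approximation; Memory capacity

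## 1. Introduction

An SLFN with $k$ neurons and activation function $\sigma$ has the form

$$N(x)=\sum_{j=1}^k c_j\,\sigma(w_j\cdot x+\theta_j),\qquad x,w_j\in\mathbb R^d,\quad c_j,\theta_j\in\mathbb R. \tag{1}$$

We call $\sigma$ sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The simplest example is the threshold function $H=\mathbf 1_{[0,\infty)}$. The density and interpolation properties of these networks are classical [13].

Cao, Lin and Xu [6] asked for a single network that interpolates a target function and is also a near best approximant to it. They worked on $[0,1]$, with a width inversely proportional to the separation of the $n$ nodes, and so at least of order $n$.

In $d$ variables interpolation alone is much cheaper. Baum [2] showed that $O(\lceil n/d\rceil)$ threshold neurons fit binary data on nodes in general position. Real data were treated by Bubeck, Eldan, Lee and Mikulincer [3] for the ReLU, and by Madden and Thrampoulidis [12] for smooth activations. This leads to our question: how much of the saving by the factor $d$ survives when the interpolant must be near best?

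The closest earlier results concern the Lipschitz constant. For random signs on random points of the unit sphere, Bubeck, Li and Nagaraj [4] constructed ReLU interpolants with Lipschitz constant $O((n/k)\log d)$, and $O(1)$ when $k=n$. These estimates also bound the uniform norm. They conjectured that the best Lipschitz constant has order $\sqrt{n/k}$. Up to logarithms, the lower bound was proved by Bubeck and Sellke [5] for polynomially bounded weights, and by Shmalo [15] for piecewise linear activations with arbitrary weights. Lipschitz estimates therefore cannot give a uniformly bounded interpolant with substantially fewer than $n$ neurons.

We show that about $n/d^{2/3}$ neurons nevertheless suffice. When $n\le d^{4/3}$, the square of Baum's number suffices. For threshold networks we prove that neither bound can be improved by more than logarithmic factors when $n\le d^{5/3}$.

Section 2 states the results and Section 3 gives the conclusions. The proofs are in Appendices A and B.

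## 2. Main results

Let $B$ be a closed Euclidean ball in $\mathbb R^d$, let $\mu$ be the uniform probability on $B$, and let $\|\cdot\|$ be the uniform norm on $B$. Write $\Phi_{\sigma,k}$ for the set of networks (1), and put

$$\|\sigma\|=\sup_{\mathbb R}|\sigma|,\qquad E_{\sigma,L}(f)=\inf_{g\in\Phi_{\sigma,L}}\|f-g\|.$$

The nodes $x_1,\dots,x_n$ are independent with law $\mu$. The letters $C,c$ denote positive absolute constants, and $d$ is assumed to exceed an absolute constant.

Given data $f_i=f(x_i)$, we seek $N\in\Phi_{\sigma,L+k}$ such that

$$N(x_i)=f_i,\qquad i=1,\dots,n, \tag{2}$$

and $\|f-N\|$ is at most a constant multiple of $E_{\sigma,L}(f)$.

The theorem in [6] is stated with the same width on both sides, but that form cannot hold in general. For the logistic $\sigma$ and $L\ge2$ we have $E_{\sigma,L}(\sigma')=0$, whereas $\sigma'$ has double poles and so is not a network. We count additional neurons instead.

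The case $L=0$ asks for an interpolant of bounded data whose uniform norm is bounded. Conversely, such an interpolant can be used to correct any approximant. The critical width is

$$k^*=\min\Big\{\frac{n^2}{d^2},\ \frac{n}{d^{2/3}}\Big\}.$$

**Theorem 1.** *Let $d\le n\le\exp(d^{1/4})$. With probability at least $1-e^{-cd}$ the nodes have the following property. For every continuous sigmoidal $\sigma$, every $k\ge C(n/d)\log n$ and all $f_i\in[-1,1]$, some $N\in\Phi_{\sigma,k}$ satisfies (2) and*

$$\|N\|\le C\|\sigma\|\Big(1+\frac{k^*\log n}{k}\Big). \tag{3}$$

*The same holds for $\sigma=H$ if all $f_i=\pm1$.*

Apply Theorem 1 to the values of $(f-g)/\|f-g\|$, where $g\in\Phi_{\sigma,L}$ and $\|f-g\|\le2E_{\sigma,L}(f)$. This gives the following.

**Corollary 1.** *On the event of Theorem 1, let $\sigma$ be continuous and sigmoidal and let $k=\lceil Ck^*\log n\rceil$. For every $L\ge0$ and $f\in C(B)$ with $E_{\sigma,L}(f)>0$, some $N\in\Phi_{\sigma,L+k}$ interpolates $f$ at the nodes and satisfies*

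$$\|f-N\|\le C\|\sigma\|\,E_{\sigma,L}(f).$$

A difference of two ReLU neurons gives a continuous sigmoidal function of norm 1. Hence both results also hold for the ReLU, with the factor $\|\sigma\|$ omitted.

The next theorem is a converse. It places no restriction on the weights, and it applies even to approximate interpolation.

**Theorem 2.** *Let $d\le n\le d^2$, and let the $f_i$ be independent uniform signs, independent of the nodes. With probability at least $1-e^{-cd}$, every $N\in\Phi_{H,k}$ with $k\le d/\log^3d$ and $\max_i|N(x_i)-f_i|\le1/2$ satisfies*

$$\|N\|^2\ge\frac{k^*}{k\log^{16}d}. \tag{4}$$

*If $n\ge d^{5/3}$, it also satisfies*

$$\|N\|\ge\frac{k^*}{k\log^{16}d}. \tag{5}$$

For $n\le d^{5/3}$ we have $k^*\le d$, so (4) is trivial for the excluded widths. The two theorems therefore match in the following sense.

**Corollary 2.** *For these random samples, the following hold with probability at least $1-e^{-cd}$.*

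*(a) If $d\le n\le d^{5/3}$, the least width of a threshold network satisfying (2) and $\|N\|\le C$ lies between $ck^*/\log^{16}d$ and $Ck^*\log d$.*

*(b) If $d^{5/3}\le n\le d^2/\log^5d$ and $k=\lceil C(n/d)\log n\rceil$, the least norm of a network in $\Phi_{H,k}$ satisfying (2) lies between $cd^{1/3}/\log^{17}d$ and $Cd^{1/3}$.*

## 3. Conclusions

Up to logarithms, interpolation of random samples takes $n/d$ neurons, and interpolation with a bounded Lipschitz constant takes $n$. Near best interpolation takes at most $k^*$, which saves a factor of at least $d^{2/3}$ over one neuron per sample. For threshold networks, uniform boundedness has a real cost, and its order changes at $n=d^{4/3}$. This cost is specific to one hidden layer, since a further threshold applied to Baum's network makes it bounded.

Our lower bound is proved only for the threshold activation and for widths up to $d/\log^3d$. We do not know whether $n/d^{2/3}$ remains optimal for $n>d^{5/3}$, or whether a continuous activation can do better than $k^*$. The logarithmic factors have not been optimized.

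## Appendix A. Proof of Theorem 1

In both appendices we rescale so that $B$ has center $0$ and radius $\sqrt d$. The one-dimensional marginals of $\mu$ are then log-concave and subgaussian, and have bounded density, with absolute constants.

As in [2,4], blocks of nodes will be fitted by solving linear systems. Each block receives a copy of the following network in two variables. It averages ridge functions over a fan of directions, as in tomography [11], and its construction is given at the end of this appendix.

**Lemma 1.** *Let $\sigma$ be bounded and sigmoidal, and let $s\ge1$ be an integer. There is a threshold network $G(a,z)$ with $6s+3$ neurons and the following properties, where $G_\lambda$ is obtained by replacing each $H(t)$ with $\sigma(\lambda t)$.*

*(i) $G_\lambda$ is even in $z$, and $G_\lambda(a,0)=0$.*

*(ii) For $0<a<1$, $G(a,\cdot)$ is a step function with values in $(2s)^{-1}\mathbb Z$. It equals $0$ near $0$ and $1$ near $1$. As $\lambda\to\infty$, $G_\lambda(a,z)\to G(a,z)$ for all but finitely many $z$.*

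*(iii) For every $\varepsilon>0$ and all large $\lambda$,*

$$|G_\lambda(a,z)|\le\varepsilon+C\|\sigma\|\Big(\frac1{1+a^2}+\frac1s\Big)\mathbf 1\{|a|\le4|z|+3\}\quad\text{on }\mathbb R^2 .$$

*For $\sigma=H$ one can take $\varepsilon=0$.*

**The blocks.** Write $x=(\xi,y)\in\mathbb R\times\mathbb R^{d-1}$ and $x_i=(\xi_i,y_i)$. With large constants $C_1,C_2$, put

$$K=\lceil C_1\sqrt{\log n}\,\rceil,\qquad M=\lceil C_2Kn/d\rceil,\qquad s=\lfloor k/(10M)\rfloor\ge1 .$$

Let $\Psi$ be the distribution function of $\xi$. Let $t_j\in[-\sqrt d,\sqrt d]$ satisfy $\Psi(t_j)=j/M$, and put $a_j(x)=(\xi-t_{j-1})/(t_j-t_{j-1})$.

Suppose that $1\le r\le\min(j-1,M-j)$ and $|a_j(x)|\le r$. Since $\Psi$ and $1-\Psi$ are log-concave,

$$M\Psi(\xi)\le(j-1)\Big(1+\frac1{j-1}\Big)^r,\qquad M(1-\Psi(\xi))\le(M-j+1)\Big(1+\frac1{M-j}\Big)^r .$$

Hence $|M\Psi(\xi)-j|\le5r$. It follows that $\mu\{|a_j|\le K\}\le10K/M$ for $K<j\le M-K$, and that

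$$\#\{j:|a_j(x)|\le r\}\le Cr\qquad(x\in B,\ r\ge1). \tag{6}$$

Call a node *outer* if $\xi_i\notin[t_K,t_{M-K}]$. Fix a small constant $c_0$. By Chernoff's bound, for large $C_2$ and with probability $1-e^{-cd}$, at most $c_0d$ nodes are outer, and each set $\{|a_j|\le K\}$ with $K<j\le M-K$ contains at most $c_0d$ nodes.

By general position, there is an affine function $a_0$ that equals $1/2$ at the outer nodes and has modulus greater than $K$ at the others. From now on $j$ ranges over $\{0\}\cup\{K+1,\dots,M-K\}$, and (6) remains true. Almost surely each $i$ has exactly one index $j(i)$ with $0<a_{j(i)}(x_i)<1$. Put $I_j=\{i:|a_j(x_i)|\le K\}$.

The sets $I_j$ depend only on the $\xi_i$, and the directions of the $y_i$ are uniform and independent of them. A matrix formed from at most $c_0d$ independent uniform unit vectors has least singular value at least $1/2$, with probability $1-e^{-cd}$ [16, Theorem 5.58]. Also $\min_i|y_i|\ge\sqrt d/2$ with probability $1-e^{-cd}$. So we may assume that each matrix $(y_i)_{i\in I_j}$ has least singular value at least $\sqrt d/4$. The nodes are now fixed.

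**The network.** For $z\in[-1,1]^n$, let $v_j$ be the solution of least norm of

$$v_j\cdot y_i=z_i\,\mathbf 1\{j(i)=j\},\qquad i\in I_j .$$

It is a linear function of $(z_i)_{j(i)=j}$ with operator norm at most $4/\sqrt d$. In particular $|v_j|\le C$. Define

$$N_z(x)=\sum_jG_\lambda\big(a_j(x),\,v_j\cdot y\big).$$

Together with a constant term, this uses at most $k$ neurons. Call $z$ *admissible* if

$$|v_j\cdot y_i|<K/8\ \text{ for all }i,j,\qquad|v_j\cdot v_{j'}|<d^{-1/3}\ \text{ for all }j\ne j'.$$

Every $z$ can be made admissible by changing the signs of its coordinates. Indeed, choose the signs at random. By Hoeffding's inequality, a condition of the first kind fails with probability at most $2e^{-cK^2}$. Conditioning on $v_{j'}$, one of the second kind fails with probability at most $2e^{-cd^{1/3}}$. There are at most $n^2$ conditions of each kind, so a union bound applies when $C_1$ is large.

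**The norm.** Let $z$ be admissible and let $x\in B$. We count the indices with $|a_j(x)|\le4|v_j\cdot y|+3$. By (6), at most $Cd^{1/3}$ of them have $|a_j(x)|\le11d^{1/3}$. The remaining $p$ indices have $|v_j\cdot y|\ge2d^{1/3}$. The Gram matrix of these $p$ vectors has norm at most $C+pd^{-1/3}$, so

$$4pd^{2/3}\le(C+pd^{-1/3})\,d .$$

Thus $p\le Cd^{1/3}$. By (6) we also have $\sum_j(1+a_j(x)^2)^{-1}\le C$. For $\varepsilon\le1/M$, property (iii) now gives

$$\|N_z\|\le C\|\sigma\|\Big(1+\frac{\min(M,d^{1/3})}s\Big)\le C\|\sigma\|\Big(1+\frac{k^*\log n}k\Big).$$

**The interpolation.** Let $z$ be admissible and let $j\ne j(i)$. If $i\in I_j$, the $j$th term of $N_z(x_i)$ vanishes by (i). Otherwise $|a_j(x_i)|>K>4|v_j\cdot y_i|+3$, and the term has modulus at most $\varepsilon$. Therefore

$$\big|N_z(x_i)-G_\lambda(a_{j(i)}(x_i),|z_i|)\big|\le M\varepsilon. \tag{7}$$

For $\sigma=H$ and $f_i=\pm1$, take an admissible $z$ with $|z_i|=(1+f_i)/2$. Then $N=2N_z-1$ satisfies (2) and (3).

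Now let $\sigma$ be continuous. Choose $\beta\in(1/3,2/3)$ so that none of the numbers $p_i=\beta+f_i/3\in(0,1)$ lies in $(2s)^{-1}\mathbb Z$. By (ii), there is $\zeta_i\in(0,1)$ such that $G(a_{j(i)}(x_i),\cdot)$ is below $p_i$ just to the left of $\zeta_i$ and above $p_i$ just to the right.

Choose signs that make $(\pm\zeta_i)$ admissible. For small $\rho$, every $z$ with these signs and with $\big||z_i|-\zeta_i\big|\le\rho$ is admissible. By (ii) and (7), for a suitable small $\rho$ and then large $\lambda$, the function $N_z(x_i)-p_i$ is negative on the face $|z_i|=\zeta_i-\rho$ of this box and positive on the opposite face. These $n$ functions are continuous in $z$, so they have a common zero by the Poincaré–Miranda theorem. Then $N=3(N_z-\beta)$ satisfies (2) and (3).

**Proof of Lemma 1.** Put $g(t)=H(t)-2H(t-1)+H(t-2)$, and let $\omega(\tau)=\frac12\big(1-\big||\tau|-3\big|\big)_+$. For $1\le l\le2s$, let $\tau_l$ be the quantile of order $(2l-1)/(4s)$ of the probability density $\omega$. These points are symmetric about $0$ and satisfy $2<|\tau_l|<4$. Define

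$$G(a,z)=g(a)-\frac1{2s}\sum_{l=1}^{2s}g(a+\tau_lz).$$

Properties (i) and (ii) follow directly.

For (iii), take $\lambda$ so large that $|\sigma(\lambda t)-H(t)|\le\varepsilon/8$ for $|t|\ge1/s$. If $|a|>4|z|+3$, then $G=0$ and $|G_\lambda|\le\varepsilon$. If instead $|a|\le\min(7,4|z|+3)$, use $|G_\lambda|\le8\|\sigma\|$.

In the remaining case $g(a)=0$ and $|z|\ge|a|/7\ge1$. The proportion of the $\tau_l$ in any interval differs from its $\omega$-measure by at most $1/s$. Hence $-G(a,z)$ differs by $O(1/s)$ from

$$\int g(a+\tau z)\,\omega(\tau)\,d\tau=\frac1{|z|}\int_0^1\Big[\omega\Big(\frac{t-a}z\Big)-\omega\Big(\frac{t+1-a}z\Big)\Big]dt=O(z^{-2}).$$

Only a proportion $O(1/s)$ of the numbers $a+\tau_lz$ lie within $1/s$ of $\{0,1,2\}$. So $|G_\lambda-G|\le\varepsilon+C\|\sigma\|/s$. This proves Lemma 1, and with it Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We show that a bounded network of small width agrees, at most nodes, with a function too simple to fit random signs. Four lemmas are needed, and their proofs follow the main argument. Throughout, $Z$ is a standard Gaussian variable or vector, and

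$$\ell=\log d,\quad m=n/d,\quad D=\lfloor m/\ell^2\rfloor,\quad\varepsilon=d^{-10},\quad\delta=\ell^{-2}.$$

We may assume $m\ge\ell^7$, since otherwise $k^*\le\ell^{14}$ and the theorem follows from $\|N\|\ge1/2$.

The first lemma is a greedy substitute for Forster's isotropic position [9].

**Lemma 2.** *Given finitely many vectors with $|w_j|\le1$, weights $p_j\ge0$ and $\theta>0$, there is a subspace $U$ of their span with $\dim U\le21\ell\,\theta^{-1}\sum p_j$ such that the projections $u_j$ of $w_j$ onto $U^\perp$ satisfy*

$$\sum_jp_j\frac{(u_j\cdot v)^2}{|u_j|^2+\varepsilon^2}\le\theta|v|^2\quad\text{for all }v.$$

The second is a Sylvester–Gallai theorem that also controls the location of the point. For related results see [10,1], and for the use of isotropy and angles in such problems see [8].

**Lemma 3.** *Let $\Pi_j=\{u_j\cdot y=\beta_j\}$ be finitely many distinct hyperplanes with $|u_j|=1$ and $\sum_j(u_j\cdot v)^2\le s|v|^2$ for all $v$. Let $R>0$, and let $T$ be a set of indices with $|\beta_j|\le R$. For every integer $1\le p\le|T|/(1000s)$, some point $y$ with $|y|<2R\sqrt p$ lies on exactly $p$ of the hyperplanes, and these have indices in $T$ and linearly independent normals.*

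The third combines Landau's inequality between derivatives with the Maurey–Pisier martingale proof of Gaussian concentration. Write $F^t(y)=\mathbb EF(y+\sqrt tZ)$.

**Lemma 4.** *Let $0<\theta,u\le\Lambda$. Let $F$ be smooth with bounded derivatives, and suppose that $|\partial_v^2F^t|\le\theta/(t+\varepsilon^2)$ for $|v|=1$ and $0\le t\le1$. Suppose also that $|F|\le\Lambda+q^2$, where $q\ge0$ is $\sqrt\theta$-Lipschitz and $\mathbb Eq(Z)\le\sqrt\Lambda$. Then*

$$\mathbb P\{|F(Z)-\mathbb EF(Z)|>u\}\le3\exp\big(-cu^2/(\Lambda\theta\ell)\big).$$

The last lemma collects the properties of the samples. Put $\varphi(t)=\mathbb E\,\mathrm{sgn}(t+Z)$ and $\chi(t)=\min(1,(2-|t|)_+)$. Let $\mathcal G_p$ consist of the functions

$$c_0+\sum_{j=1}^dc_j\,\psi\Big(\frac{v_j\cdot x-b_j}{r_j}\Big),\qquad\psi\in\{\varphi,\chi\},$$

where $|c_j|,|b_j|\le d^2$, $\varepsilon\le r_j\le d$, $|v_j|\le1$, and the $v_j$ span at most $p$ dimensions. Let $\mathcal W$ consist of the finite sums

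$$\sum_j\big[h_j(w_j\cdot x-b_j)-h_j(w'_j\cdot x-b_j)\big],$$

where $|w_j|=1$, each $h_j(t)$ depends only on $\mathrm{sgn}\,t$, and $\sum_j\max|h_j|\,(|w_j-w_j'|+1/m)^{1/2}\le\sqrt m/\ell^9$.

**Lemma 5.** *With probability at least $1-e^{-cd}$ the following hold.*

*(a) Every slab of width $r$ contains at most $C(nr+d\ell)$ nodes. If $|v|\le1$ and $t\ge\ell$, at most $Cd/t^2$ nodes have $|v\cdot x_i|\ge t$.*

*(b) If $p,\tau\ge1$, $g,g'\in\mathcal G_p$ and $\mu\{|g|>\delta,\ g'<2\}\le e^{-\tau}$, then at most $C(n+pd\ell)/\tau$ nodes have $|g|\ge2\delta$ and $g'\le1$.*

*(c) If $g\in\mathcal G_{2D}$ and $W\in\mathcal W$, then $f_i(g+W)(x_i)\ge1/4$ for at most $3n/4$ indices.*

We now prove Theorem 2 on this event. Put $\Lambda=2\|N\|\ge1$ and $A=\Lambda k\ell^5/\min(m,d^{1/3})$. If (4) fails, then $\Lambda A\le m/\ell^{10}$. If (5) fails, then $A\le m/\ell^{10}$. So we assume $A\le m/\ell^{10}$, which implies $k\Lambda\le d^{4/3}$. The phrase "at most nodes" means at all but $o(n)$ nodes, uniformly as $d\to\infty$.

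**Step 1: jumps cannot accumulate.** Merge the neurons that have the same hyperplane. On the open ball,

$$N(x)=c_0+\sum_jh_j(w_j\cdot x-b_j),\qquad|w_j|=1,$$

with at most $k$ distinct hyperplanes, all meeting the open ball, and $h_j(t)=c_j\,\mathrm{sgn}\,t$ for $t\ne0$. Put $\alpha_j=\max|h_j|$.

Suppose an interior point lies on exactly the hyperplanes indexed by $S$, and their normals are independent. Near this point, the terms indexed by $S$ take their values independently and the others are constant. Hence

$$\sum_{j\in S}\alpha_j\le\Lambda. \tag{8}$$

The case $|S|=1$, which is analogous to the rigidity lemma of [15], gives $\alpha_j\le\Lambda$ and $|c_0|\le d^2$.

Let $V$ be the span of the $w_j$, and let $\gamma$ be the standard Gaussian measure on $V$. The projection of $\mu$ to $V$ has density proportional to $(1-|x|^2/d)^{(d-\dim V)/2}$. Its ratio to the Gaussian density is largest at $|x|^2=\dim V$, where Stirling's formula bounds it by $C$ (compare [7]). Thus $\mu\le C\gamma$ on events determined by the projection to $V$.

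Apply Lemma 2 with $p_j=1$ and $\theta=s:=21k\ell/D$. We obtain $U_0\subset V$ with $\dim U_0\le D$. Let $P_0$ be the projection onto $U_0$, and set

$$u_j=w_j-P_0w_j,\qquad\eta_j=(|u_j|^2+\varepsilon^2)^{1/2},\qquad R_j=\tfrac1{10}\eta_j\sqrt{d\alpha_j/\Lambda}.$$

We claim that

$$\sum_j\alpha_j\,\mathbb P\{|\ell Z-b_j|\le R_j\}\le C\Lambda k\ell^4/m. \tag{9}$$

Take $x=\ell Z$ in $V$. With probability at least $1-1/d$, we have $|x|\le\sqrt d/2$, and $|w_j\cdot x-b_j|>\varepsilon\sqrt d$ whenever $|u_j|<\varepsilon$. The hyperplanes with $|u_j|<\varepsilon$ then miss the ball of radius $\sqrt d/2$ about $x$ in the affine space $x+(V\cap U_0^\perp)$. Almost surely the other hyperplanes cut this affine space in distinct hyperplanes. Their unit normals satisfy the hypothesis of Lemma 3 with $2s$.

For $\alpha\le\Lambda$, let $T=\{j:\alpha/2<\alpha_j\le\alpha,\ |w_j\cdot x-b_j|\le R_j\}$. Take $R=\sqrt{2d\alpha/\Lambda}/10$ and $p=\lceil2\Lambda/\alpha\rceil$, so that $2R\sqrt p<\sqrt d/2$. If $|T|\ge2000sp$, Lemma 3 gives a point that violates (8). Hence $\sum_T\alpha_j\le Cs\Lambda$.

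Sum over dyadic $\alpha$ between $\Lambda/d$ and $\Lambda$, and average over $x$. The smaller coefficients and the exceptional $x$ contribute at most $2\Lambda k/d$. This proves (9).

**Step 2: sorting the neurons.** We split the indices into sets $J$ and $J'$, and assign a number $r_j\ge\ell\eta_j$ to each $j\in J'$.

*Type 1:* $R_j\ge\ell+|b_j|$. Put these indices in $J$. The probability in (9) is at least $1/2$, so their total weight $\sum\alpha_j$ is at most $C\Lambda k\ell^4/m$.

*Type 2:* not of type 1, and $|b_j|>24\ell$. Put these in $J'$, with $r_j=|b_j|/12$. Since $R_j<2|b_j|$, we have $\alpha_j\eta_j^2/r_j^2\le C\Lambda/d$.

*Type 3:* the rest. The probability in (9) is at least $cR_j/\ell$, so $\sum\alpha_j^{3/2}\eta_j\le C\Lambda^{3/2}k\ell^5/(m\sqrt d)$. Hölder's inequality gives

$$\sum_{\text{type }3}\alpha_j(m\eta_j)^{2/3}\le C\Lambda k\,\ell^{10/3}d^{-1/3}. \tag{10}$$

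Put $j$ in $J$ if $m\eta_j>1$. Otherwise put it in $J'$, with $r_j=\ell\eta_j(m\eta_j)^{-1/3}$.

These estimates yield

$$\sum_J\alpha_j+\sum_{J'}\alpha_j\frac{\eta_j^2}{r_j^2}\le A,\qquad\sum_{J'}\alpha_j\,\gamma\{|P_0w_j\cdot x-b_j|\le6r_j\}\le\frac Am. \tag{11}$$

In the second sum, an event of type 2 has measure at most $e^{-\ell^2}$. For type 3 we have $|P_0w_j|\ge1/2$, so the measure is at most $Cr_j=C\ell(m\eta_j)^{2/3}/m$, and (10) applies.

**Step 3: two replacements at the nodes.** Let

$$\Gamma(x)=\sum_{J'}\alpha_j\,\chi\Big(\frac{P_0w_j\cdot x-b_j}{3r_j}\Big)\in\mathcal G_D .$$

By (11), $\mu\{\Gamma>\delta\}\le1/\ell$. Lemma 5(b) with $g'=0$ shows that $\Gamma<2\delta$ at most nodes. For any vectors with $|e_j|\le\eta_j$, Lemma 5(a) and (11) give

$$\sum_i\sum_{J'}\alpha_j\mathbf 1\{|e_j\cdot x_i|\ge r_j\}\le CAd\le Cn/\ell^{10}. \tag{12}$$

If $|P_0w_j\cdot x-b_j|>3r_j$ and $|u_j\cdot x|<r_j$, then $h_j(w_j\cdot x-b_j)$ is within $\alpha_je^{-\ell^2}$ of $c_j\varphi((P_0w_j\cdot x-b_j)/\varepsilon)$. Together with (12) for $e_j=u_j$, this handles $J'$.

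For $J$, Lemma 5(a) applied to slabs of width $2\ell\varepsilon$ gives

$$\sum_i\sum_J\Big|h_j(w_j\cdot x_i-b_j)-c_j\varphi\Big(\frac{w_j\cdot x_i-b_j}\varepsilon\Big)\Big|\le CAd\ell=o(n). \tag{13}$$

Thus $N=g_0+F+o(1)$ at most nodes, where

$$g_0=c_0+\sum_{J'}c_j\varphi\Big(\frac{P_0w_j\cdot x-b_j}\varepsilon\Big),\qquad F=\sum_Jc_j\varphi\Big(\frac{w_j\cdot x-b_j}\varepsilon\Big).$$

**Step 4: proof of (5).** Let $m\ge d^{2/3}$. The type 1 estimate and (10) give

$$\sum_J\alpha_j(\eta_j+1/m)^{1/2}\le CA/\sqrt m .$$

So $W=\sum_J[h_j(w_j\cdot x-b_j)-h_j(P_0w_j\cdot x-b_j)]$ belongs to $\mathcal W$. Each function $h_j(P_0w_j\cdot x-b_j)$ is either constant on $B$, or can be written with a unit normal in $U_0$ and smoothed as in (13). Hence $N=g+W+o(1)$ at most nodes, for some $g\in\mathcal G_D$. Since $f_iN(x_i)\ge1/2$ for all $i$, this contradicts Lemma 5(c).

**Step 5: proof of (4).** Now assume $\Lambda A\le m/\ell^{10}$. We replace $F$ by a function of $2D$ linear forms. (A Boolean analogue of this reduction is Sanyal's bound on Fourier dimension in terms of sparsity [14].)

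Let $\nu_0\le C\ell$ be the least positive integer with $2^{\nu_0-1}D\ge k$, and put $U_{\nu_0}=V$. For $1\le\nu<\nu_0$, apply Lemma 2 to the vectors $u_j$, with the summands in the first inequality of (11) as weights, and with

$$\theta=\theta_\nu=21A\ell/(2^{\nu-1}D)\in[A/d,\,1].$$

Adding the resulting subspace to $U_0$ gives a space $U_\nu$ of dimension at most $2^\nu D$. For $1\le\nu\le\nu_0$, let $P_\nu$ be the projection onto $U_\nu$, and put

$$F_\nu=\mathbb E_\gamma[F\mid P_\nu x],\qquad\Gamma_\nu=\sum_{J'}\alpha_j\,\chi\Big(\frac{P_\nu w_j\cdot x-b_j}{r_j}\Big).$$

Both belong to $\mathcal G_{2^\nu D}$. Indeed, conditioning replaces $w_j$ by $P_\nu w_j$ and $\varepsilon$ by $(|u_j'|^2+\varepsilon^2)^{1/2}$, where $u'_j=w_j-P_\nu w_j$. We claim that

$$\gamma\{|F-F_\nu|>\delta/2,\ \Gamma_\nu<2\}\le C\exp(-c\,2^\nu\ell^2). \tag{14}$$

This is trivial for $\nu=\nu_0$, so let $\nu<\nu_0$. The event $|P_\nu x|>\sqrt d/4$ has measure at most $e^{-cd}$, and can be discarded because $2^\nu\ell^2\le d$. Fix $x'\in U_\nu$ with $|x'|\le\sqrt d/4$ and $\Gamma_\nu(x')<2$. We check the hypotheses of Lemma 4 for $\tilde F(y)=F(x'+y)-F(x')$ on $V\cap U_\nu^\perp$.

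First, $|\varphi''|\le1$ and $(t+\varepsilon^2)(|u_j'|^2+\varepsilon^2)\le3(t|u_j'|^2+\varepsilon^2)$. So for $|v|=1$,

$$|\partial_v^2\tilde F^t|\le\sum_J\frac{\alpha_j(u'_j\cdot v)^2}{t|u'_j|^2+\varepsilon^2}\le\frac{3\theta}{t+\varepsilon^2}.$$

Next, $F(x'+y)$ is the mean of $N-c_0-\sum_{J'}h_j$ at the point $x'+y+\varepsilon Z$. Let $|y|\le\sqrt d/2$. Except with probability $d^{-3}$, this point lies in the open ball and $|\varepsilon w_j\cdot Z|\le r_j/2$ for all $j\in J'$. A term with $j\in J'$ then has the same value as at $x'$, unless $|w_j\cdot x'-b_j|\le r_j$ or $|u'_j\cdot y|\ge r_j/2$. Terms of the first kind have total weight at most $\Gamma_\nu(x')<2$. For $|y|>\sqrt d/2$ we use $|\tilde F|\le2A\le2\theta d$. In both cases $|\tilde F|\le C\Lambda+q^2$, where

$$q(y)^2=32\sum_{J'}\alpha_j\Big(\frac{|u'_j\cdot y|}{r_j}-\frac14\Big)_+^2+32\,\theta\Big(|y|-\frac{\sqrt d}4\Big)_+^2 .$$

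Since $|u_j'|^2+\varepsilon^2\le\eta_j^2$, the choice of $U_\nu$ gives $\sum_{J'}\alpha_j(u'_j\cdot v)^2/r_j^2\le\theta|v|^2$. So $q$ is $8\sqrt\theta$-Lipschitz. Also $\mathbb Eq(Z)^2\le1$, because $|u'_j|\le r_j/\ell$ and $\dim V\le d/\ell^3$. Lemma 4, with parameters $C\Lambda$, $64\theta$ and $\delta/2$, now proves (14), since $\delta^2/(\Lambda\theta_\nu\ell)\ge c2^\nu\ell^2$.

Apply Lemma 5(b) to $g=F_{\nu+1}-F_\nu$ and $g'=\Gamma_\nu+\Gamma_{\nu+1}$. By (14), the number of nodes with $|g|\ge2\delta$ and $g'\le1$ is at most

$$C\,\frac{n+2^\nu Dd\ell}{2^\nu\ell^2}\le\frac{Cn}{\ell^2}.$$

Moreover, $\Gamma_\nu\le\Gamma+\sum_{J'}\alpha_j\mathbf 1\{|(P_\nu-P_0)w_j\cdot x|\ge r_j\}$. By Step 3 and (12), at most nodes we have $\Gamma_\nu\le1/2$ for all $\nu$ simultaneously. Summing over $\nu$ shows that $|F-F_1|\le2\delta\nu_0=o(1)$ at most nodes.

Therefore $N=g_0+F_1+o(1)$ at most nodes, and $g_0+F_1\in\mathcal G_{2D}$. This contradicts Lemma 5(c). It remains to prove the four lemmas.

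**Proof of Lemma 2.** Start with $U=\{0\}$. If the inequality fails, it fails for a unit vector $v$ in the span of the current $u_j$. Add $v$ to $U$. The nonnegative potential $\sum_jp_j\log(1+|u_j|^2/\varepsilon^2)$ then falls by at least $\sum_jp_j(u_j\cdot v)^2/(|u_j|^2+\varepsilon^2)>\theta$. Its initial value is at most $21\ell\sum p_j$. ∎

**Proof of Lemma 3.** We construct flats $E_0\supset E_1\supset\dots\supset E_p$, where $E_0$ is the whole space. The flat $E_t$ will have codimension $t$, will be the intersection of $t$ hyperplanes indexed by $T$, and will lie in no other $\Pi_j$.

At stage $t$, let $P$ be the projection onto the span of the chosen normals, and let $Q=I-P$. Call $j$ *long* if $|Pu_j|\le1/10$. Since $\sum|Pu_j|^2\le st$, at most $100st$ indices are not long. The *trace* of $j$ is $\Pi_j\cap E_t$. A long index in $T$ is *doubled* if another long index has the same trace. It is *free* if no other index at all has the same trace.

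We maintain that at most $300st$ indices are doubled. Let $S$ be the set of long indices in $T$ that are not doubled. The members of $S$ have distinct traces, so at most $100st$ of them share a trace with an index that is not long. Hence at least $|T|-500st\ge|T|/2$ indices are free.

Say that a free $j$ *spoils* $l\in S$ if $l$ becomes doubled when $E_{t+1}=E_t\cap\Pi_j$. In that case the flat $L=E_t\cap\Pi_j\cap\Pi_l$ has codimension 2 in $E_t$ and lies in the hyperplanes of at least three long indices. For such an $L$, let $A_L$ be the set of long indices whose hyperplanes contain $L$, and let $S_L=A_L\cap S$.

The vectors $Qu_i$ with $i\in A_L$ lie in a plane. Among any three of them, two span lines at an angle of at most $\pi/3$. For these two, $|u_i\cdot u_{i'}|\ge0.99/2-0.01>1/4$. Call a pair of distinct indices *close* if $|u_i\cdot u_{i'}|>1/4$. Then $S_L\times A_L$ contains at least $|S_L|(|S_L|-1)/3$ close ordered pairs. For $|S_L|\ge3$, this follows by averaging over triples in $S_L$. For $|S_L|=2$, use a third member of $A_L$.

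Each such pair has distinct traces, and so determines $L$. Each index is close to at most $16s$ others. Therefore there are at most $48s|T|$ pairs $(j,l)$ in which $j$ spoils $l$.

Let $y_t$ be the point of $E_t$ nearest to $0$. At most $|T|/6$ free indices spoil more than $300s$ others. At most $|T|/6$ indices have $(u_j\cdot y_t)^2>6s|y_t|^2/|T|$. Choose a free $j$ of neither kind and put $E_{t+1}=E_t\cap\Pi_j$. All the inductive conditions are preserved, and

$$|y_{t+1}|^2=|y_t|^2+\frac{(u_j\cdot y_t-\beta_j)^2}{|Qu_j|^2}\le\Big(1+\frac{13s}{|T|}\Big)|y_t|^2+3R^2 .$$

Hence $|y_p|^2<4R^2p$. A generic point of $E_p$ near $y_p$ has the required properties. ∎

**Proof of Lemma 4.** The Gaussian Poincaré inequality gives $|F^t|\le2\Lambda+(q^t)^2$. Suppose that $q^t(y)\le2\sqrt\Lambda$, and put $h=(\Lambda(t+\varepsilon^2)/\theta)^{1/2}$. For $|v|=1$ we then have $|F^t(y\pm hv)|\le18\Lambda$. Taylor's formula yields

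$$|\partial_vF^t(y)|\le\frac{18\Lambda}h+\frac{h\theta}{2(t+\varepsilon^2)}\le19\Big(\frac{\Lambda\theta}{t+\varepsilon^2}\Big)^{1/2}.$$

Let $Y_t$, $0\le t\le1$, be Brownian motion started at $0$. The martingale $q^{1-t}(Y_t)$ starts at or below $\sqrt\Lambda$ and has quadratic variation at most $\theta$. So it exceeds $2\sqrt\Lambda$ with probability at most $e^{-\Lambda/(2\theta)}$.

Outside this event, the martingale $F^{1-t}(Y_t)$ has quadratic variation at most $C\Lambda\theta\int_0^1(t+\varepsilon^2)^{-1}dt\le C\Lambda\theta\ell$. The exponential inequality for continuous martingales completes the proof. ∎

**Proof of Lemma 5.** (a) Within $B$, a slab of width $r$ lies in a slab of width at most $r+1/d$ from a fixed family of $d^{Cd}$ slabs. Chernoff's bound and a union bound give the first assertion.

For a fixed set $I$ of indices, the subgaussian matrix bound [16, Theorem 5.39] gives $\sup_{|v|\le1}\sum_I(v\cdot x_i)^2\le C(d+|I|+u)$ with probability at least $1-2e^{-u}$. Take $u=d+2|I|\log n$ and a union bound over $I$. For $I=\{i:|v\cdot x_i|\ge t\}$ we get $|I|t^2\le C(d+|I|\ell)$, which gives the second assertion.

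(b) Express the $v_j$ in an orthonormal basis of their span. A member of $\mathcal G_p$ is then described by $O(pd)$ polynomially bounded parameters, and depends on them with Lipschitz constant $d^C$ in the uniform norm. So $\mathcal G_p$ has a $\delta/4$-net of size $e^{Cpd\ell}$.

For net elements $\tilde g,\tilde g'$ near $g,g'$, the set $E=\{|\tilde g|>3\delta/2,\ \tilde g'<3/2\}$ lies between the two sets in the statement. It contains $t$ or more nodes with probability at most $2^n\mu(E)^t$. Take a union bound over $p$ and the nets.

(c) Fix nodes satisfying (a), and let $|w|=1$ and $|w-w'|=\eta>0$. The signs of $w\cdot x_i-b$ and $w'\cdot x_i-b$ can differ only if $|w\cdot x_i-b|\le\ell\eta$ or $|(w-w')\cdot x_i|\ge\ell\eta$. By (a), this happens for at most $C\ell n(\eta+1/m)$ indices.

Pairs of hyperplanes produce at most $n^{Cd}$ sign patterns on the nodes. The maximal inequality for finitely many Rademacher sums therefore gives

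$$\mathbb E\sup_{W\in\mathcal W}\sum_if_iW(x_i)\le C\ell\sqrt{nd}\cdot\frac{\sqrt m}{\ell^9}=o(n).$$

Put $\pi(t)=\max(-1,\min(1,8t))$, and fix $\tilde g$ in the net of $\mathcal G_{2D}$. By the contraction principle, $\sup_W\sum_if_i\,\pi((\tilde g+W)(x_i))$ has mean $o(n)$. By the bounded differences inequality, it is at most $n/4$ except with probability $e^{-cn}$. The net has at most $e^{Cn/\ell}$ elements, so this holds for all of them at once, except with probability $e^{-cn}$. A counterexample to (c) would make one of these sums exceed $n/2$. This proves Lemma 5, and with it Theorem 2. ∎
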